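# A Short Convergence Proof for a Unified Gradient Temporal Difference Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Zhao and Yang (2026): the off-policy algorithm $\mathrm{GQ}(\sigma,\lambda)$ converges to its TD fixed point with probability one. The theorem is false exactly as printed, so we prove it with corrections, and we show by counterexamples that none of them can be omitted. The proof covers Markovian data and unbounded eligibility traces, and it neither projects the iterates nor assumes that they are bounded. The conditional mean of the state and the trace obeys a finite-dimensional linear recursion, and this reduces the theorem to one application of the Robbins–Siegmund lemma.

**Keywords:** Reinforcement Learning, Off-Policy Learning, Stochastic Approximation

## 1. Introduction

In reinforcement learning, gradient temporal difference (TD) methods [2] [3] stabilize off-policy learning by running two coupled recursions at different speeds. The recursions are linear, but their convergence is usually deduced from the theory of nonlinear stochastic approximation.

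For example, Zhao and Yang [1] propose $\mathrm{GQ}(\sigma,\lambda)$ and derive its convergence ([1], Theorem 1) from the two-timescale ordinary differential equation (ODE) theorem [4]. That theorem requires martingale difference noise and gives convergence only where the iterates stay bounded. The noise of $\mathrm{GQ}(\sigma,\lambda)$ is Markovian, its trace can be unbounded, and boundedness of the iterates has to be proved.

Several works address these difficulties for related algorithms. Karmakar and Bhatnagar [5] treat $\lambda=0$ and assume bounded iterates. Yu [6] allows traces but constrains the two-timescale iterates. Liu *et al.* [7] need no constraint but have one timescale. The closest work is that of Mahadevan *et al.* [8], who prove convergence of unprojected two-timescale $\mathrm{TDC}(\lambda)$ through a general nonlinear theorem. Their proof takes a law of large numbers for the noise as input and rescales the iterates. It applies the Arzelà–Ascoli theorem on each timescale to obtain boundedness, and then proves convergence on each timescale.

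### Our Main Works

We prove convergence with two short lemmas and one change of coordinates (Appendix A). Apart from linear algebra and standard inequalities, the only outside result is the Robbins–Siegmund lemma [9]. There is no ODE approximation, no compactness argument, no ergodic theorem for the trace and no separate proof of boundedness.

The printed statement needs three corrections, each forced by an example in Section 3.

- The condition $\beta_t/\alpha_t\to0$ must read $\alpha_t/\beta_t\to0$. This is evidently a misprint, since the proofs in [1] use the latter order.
- For $\sigma<1$ and $\lambda>0$, the gradient-correction vector must be replaced by the one that yields the gradient intended in [1].
- The step-sizes must not depend on the trajectory. They also need an extra condition when the second moments of the trace are unbounded or the chain is periodic.

With these corrections, Theorem 1 gives the full conclusion for all $\sigma,\lambda\in[0,1]$. Theorem 2 covers the printed update and the printed order of step-sizes whenever their mean dynamics are stable.

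Most of our ingredients are known. Correcting the iterate to remove Markovian bias is the Poisson equation, or perturbed state, method [10] [11]. Liu, Xie and Zhang [12] combine it with almost supermartingales for one timescale and bounded coefficients. Vidyasagar [13] treats two timescales by martingale methods with one Lyapunov function. Tracking-error coordinates are standard [14] [15]. Multiplying a vector by the indicator of the current state comes from Markov jump linear systems [16], which Hu and Syed [17] apply to TD learning. For the trade-off between noise moments and step-sizes, see [18]. Our contribution is to apply the indicator device to the trace. The correction is then explicit and affine in the trace, so the supermartingale argument works even when the variance of the trace is unbounded.

## 2. Preliminary

### 2.1. Off-Policy Evaluation

Consider a finite Markov decision process (MDP) with transition probabilities $p^a_{ss'}$, expected rewards $R(s,a)$ and discount $\gamma\in(0,1)$. A behavior policy $\mu$ generates $\{S_t,A_t,R_{t+1}\}_{t\ge0}$ from any initial distribution, and $\pi$ is the target policy. We write $\mathbb E_t$ for expectation given the history $\mathcal F_t$ up to and including $(S_t,A_t)$.

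Matrices are indexed by state-action pairs. Thus $P^\mu$ has entries $p^a_{ss'}\mu(a'|s')$, the matrix $P^\pi$ is defined likewise, and $R$ is a column vector.

**Assumption 1 (Ergodicity).** *$P^\mu$ is irreducible.*

This is equivalent to the Cesàro condition in [1]. Let the row vector $\xi>0$ be the stationary distribution, and let $\Xi=\mathrm{diag}(\xi)$.

### 2.2. Linear Function Approximation

Let $\Phi$ have rows $\phi(s,a)^\top$, where $\phi(s,a)\in\mathbb R^p$. Put
$$\phi_t=\phi(S_t,A_t),\qquad \bar\phi_t=\sum_a\pi(a|S_t)\phi(S_t,a),\qquad d_t=\gamma\bar\phi_{t+1}-\phi_t .$$
For $\sigma,\lambda\in[0,1]$, the trace coefficient and the trace are
$$c(s,a)=(1-\sigma)\pi(a|s)+\sigma\frac{\pi(a|s)}{\mu(a|s)},\qquad e_t=\gamma\lambda\,c(S_t,A_t)\,e_{t-1}+\phi_t,\quad e_{-1}=0. \tag{1}$$
Since $\sum_a\mu(a|s)c(s,a)\le1$, the nonnegative matrix $W=\gamma\lambda P^\mu\mathrm{diag}(c)$ has row sums at most $\gamma<1$. Define
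$$\bar Z=\Phi^\top\Xi(I-W)^{-1},\quad A_\sigma=\bar Z(\gamma P^\pi-I)\Phi,\quad b_\sigma=\bar ZR,\quad M=\Phi^\top\Xi\Phi. \tag{2}$$
The *TD fixed point* $\theta_\star$ solves $A_\sigma\theta_\star+b_\sigma=0$.

**Remark 1.** Expanding $(I-W)^{-1}=\sum_jW^j$ shows that $A_\sigma$ and $b_\sigma$ are the stationary means of (18)-(19) in [1], which is how they are defined there. The closed form in [1] replaces $(I-W)^{-1}$ by a convex combination of its values at $\sigma=0$ and $\sigma=1$. This is not valid in general, because inversion is not affine, so we follow the definition.

## 3. Divergence under the Printed Hypotheses

### 3.1. The Printed Statement

With $\delta_t=R_{t+1}+d_t^\top\theta_t$, the algorithm is
$$\omega_{t+1}=\omega_t+\beta_t\big(\delta_te_t-\phi_t\phi_t^\top\omega_t\big),\qquad \theta_{t+1}=\theta_t+\alpha_t\big(\delta_te_t-\psi_{t+1}e_t^\top\omega_t\big). \tag{3}$$
In [1] the correction vector is
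$$\psi_{t+1}=\gamma(1-\lambda)\bar\phi_{t+1}. \tag{4}$$
Theorem 1 of [1] asserts that $(\theta_t,\omega_t)\to(\theta_\star,0)$ almost surely (a.s.). Its hypotheses are Assumption 1, Assumptions 2-4 of Section 5.1, and $\beta_t/\alpha_t\to0$.

### 3.2. Divergence Analysis

Assumptions 1-4 hold in the four examples below. The convergence proofs do not depend on them.

The first two examples use the two-state MDP of [20]. Action *right* leads to $s_2$ and *left* leads to $s_1$. The policy $\mu$ is uniform, $\pi$ always plays *right*, and all rewards are $0$. Take $\sigma=0$, $\gamma=0.95$, and the scalar feature $\phi(s_i,\textit{right})=i$, $\phi(s_i,\textit{left})=0$. Then $e_t$ is uniformly bounded, $\theta_\star=0$, and (2) gives
$$A_\sigma=\frac14\Big(1-\frac{6(1-\gamma)}{1-\gamma\lambda/2}\Big)>0 .$$
Extend the i.i.d. actions to negative times. Up to an error $O(\gamma^t)$, the product $e_td_t$ is a fixed bounded function of $(A_t,A_{t-1},\dots)$ with mean $A_\sigma$. For nonincreasing $\alpha_t$, Birkhoff's ergodic theorem and summation by parts therefore give
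$$\sum_{k\le t}\alpha_ke_kd_k=(A_\sigma+o(1))\sum_{k\le t}\alpha_k\quad\text{a.s.} \tag{5}$$
Let $h>0$ be a sufficiently small constant.

**Example 1 (Order of the step-sizes).** Let $\lambda=0$, $\alpha_t=h(t+1)^{-2/3}$ and $\beta_t=h(t+1)^{-1}$. Each step multiplies $(\theta_t,\omega_t)$ by a $2\times2$ matrix $T_t$ with
$$\log\det T_t=\alpha_te_td_t+O(\beta_t+\alpha_t^2).$$
By (5), $\det(T_t\cdots T_0)\to\infty$ a.s. On almost every path, the initial points with a bounded orbit thus form a proper subspace. By Fubini's theorem, the iterates are a.s. unbounded for Lebesgue-almost every initial point.

**Example 2 (The correction vector).** Let $\lambda=1$, $\alpha_t=h(t+1)^{-1}$ and $\beta_t=h(t+1)^{-2/3}$. The vector (4) vanishes, so $\theta_{t+1}=(1+\alpha_te_td_t)\theta_t$. By (5), $|\theta_t|\to\infty$ a.s. whenever $\theta_0\ne0$.

**Example 3 (Heavy-tailed traces).** Take one state and two actions with rewards $1$ and $0$. Let $\mu$ be uniform and let $\pi$ play the first action. Put $\phi\equiv1$, $\sigma=1$, $\gamma\lambda=2^{-1/4}$, $\alpha_t=(t+1)^{-1}$ and $\beta_t=(t+1)^{-\nu}$, where $1/2<\nu\le3/4$.

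By (2), $(1-\gamma)\theta_\star\in(0,1)$. Convergence to $(\theta_\star,0)$ would give $\liminf|\delta_t|>0$, and then (3) would force $\beta_te_t\to0$.

For each $m\ge1$, choose $\lfloor2^m/m\rfloor$ disjoint blocks of $m$ consecutive times in $[2^m,2^{m+1})$. Each block independently contains only the first action with probability $2^{-m}$. By the second Borel–Cantelli lemma, infinitely many blocks do so a.s. At the end of such a block $e_t\ge2^{3m/4}$, so $\beta_te_t\ge2^{-3/4}$. Hence convergence to $(\theta_\star,0)$ has probability zero.

**Example 4 (Periodic chains).** Let the state alternate $s_1,s_2,s_1,\dots$ under every action, with rewards $+1$ and $-1$ respectively. Let $\phi\equiv1$ and $\lambda=0$, so that $\theta_\star=0$. Put $\beta_t=(t+1)^{-2/3}$ when $S_t=s_1$ and $\beta_t=(t+1)^{-2}$ otherwise, and let $\alpha_t=(t+1)^{-1/3}\beta_t$. These sequences are deterministic.

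Convergence to $(0,0)$ would give $\omega_{t+1}-\omega_t=\beta_t(R_{t+1}+o(1))$. These increments sum to $+\infty$, a contradiction. The same argument with i.i.d. uniform states shows that the step-sizes cannot be allowed to depend freely on the trajectory.

## 4. Gradient $\mathrm Q(\sigma,\lambda)$

The algorithm is meant to descend the projected Bellman error $J(\theta)=\frac12\|A_\sigma\theta+b_\sigma\|_{M^{-1}}^2$. The vector that achieves this is
$$\psi_{t+1}=\gamma\sum_a\big(\pi(a|S_{t+1})-\lambda\mu(a|S_{t+1})c(S_{t+1},a)\big)\phi(S_{t+1},a). \tag{6}$$
For either (4) or (6), let $\Psi$ have rows $\mathbb E[\psi_{t+1}^\top\mid S_t=s,A_t=a]$, and put
$$B=(\bar Z\Psi)^\top,\qquad \Gamma=(M-B)M^{-1}A_\sigma .$$
For (6) we have $\Psi=(\gamma P^\pi-I)\Phi+(I-W)\Phi$. Hence (2) gives
$$B=A_\sigma^\top+M,\qquad \Gamma=-A_\sigma^\top M^{-1}A_\sigma, \tag{7}$$
and so $\Gamma(\theta-\theta_\star)=-\nabla J(\theta)$.

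**Remark 2.** The vectors (4) and (6) coincide if $\sigma=1$ or $\lambda=0$, and both cost $O(|\mathcal A|p)$ operations per step. Formula (6) is the correction of Mahmood *et al.* [19] for the action-dependent parameter $\lambda(\sigma+(1-\sigma)\mu(a|s))$.

## 5. Convergence Analysis

### 5.1. Additional Assumptions

**Assumption 2 (Diminishing Step-size).** *The step-sizes are positive and deterministic, $\sum\alpha_t=\sum\beta_t=\infty$, and $\sum(\alpha_t^2+\beta_t^2)<\infty$.*

**Assumption 3.** *$\mathbb E_tR_{t+1}=R(S_t,A_t)$ and $\mathbb E_tR_{t+1}^2\le R_{\max}^2$.*

**Assumption 4 (Solvability).** *$A_\sigma$ is invertible and $\Phi$ has rank $p$.*

These correspond to Assumptions 2-4 of [1]. Features and importance ratios are automatically bounded in a finite model, and Assumption 3 includes bounded rewards. Random step-sizes that are independent of the trajectory are covered by conditioning. The next assumption excludes Examples 3 and 4.

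**Assumption 5.** *(a) For some $q\in(1,2]$, $\sup_t\mathbb E\|e_t\|^q<\infty$ and $\sum(\alpha_t^q+\beta_t^q)<\infty$. (b) If $P^\mu$ is periodic, then $\alpha_t$ and $\beta_t$ are nonincreasing.*

**Remark 3.** If the chain is aperiodic and the traces are bounded, as asserted in (46) of [1], then Assumption 5 holds with $q=2$ and adds nothing.

In general it restricts only the step-sizes. With $c_{\max}=\max c$, we have $\mathbb E_t\,c(S_{t+1},A_{t+1})^q\le c_{\max}^{q-1}$, so Minkowski's inequality gives
$$\|e_{t+1}\|_{L^q}\le\gamma\lambda c_{\max}^{1-1/q}\|e_t\|_{L^q}+\max\|\phi\| .$$
The moment bound therefore holds whenever $\gamma\lambda c_{\max}^{1-1/q}<1$. This is true in every model for $q$ close to $1$, and it is true for $q=2$ if $\sigma=0$.

### 5.2. Main Results and Discussion

**Theorem 1 (Convergence of $\mathrm{GQ}(\sigma,\lambda)$).** *Let Assumptions 1-5 hold and let $\alpha_t/\beta_t\to0$. From every initial point, the iteration (3) with (6) satisfies*
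$$(\theta_t,\omega_t)\to(\theta_\star,0)\quad\text{with probability one.}$$
*The limit is the unique globally asymptotically stable equilibrium of*
$$\dot\theta=-A_\sigma^\top M^{-1}(A_\sigma\theta+b_\sigma),\qquad \dot\omega=A_\sigma\theta+b_\sigma-M\omega. \tag{8}$$

*Proof.* See Appendix A. □

A matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Theorem 2 (The Printed Algorithm).** *Let Assumptions 1-5 hold, and run (3) with either (4) or (6). Then $(\theta_t,\omega_t)\to(\theta_\star,0)$ with probability one in each of the following cases:*

*(i) $\alpha_t/\beta_t\to0$ and $\Gamma$ is Hurwitz;*

*(ii) $\beta_t/\alpha_t\to0$ and both $A_\sigma$ and $B-M$ are Hurwitz.*

*Proof.* See Appendix B. □

**Remark 4.** Case (i) includes every model in which (4) produces the gradient direction claimed in [1], since $\Gamma$ is then given by (7). Both theorems also give $\mathbb P(\sup_{i\ge t}\|\theta_i-\theta_\star\|>\epsilon)\to0$ for every $\epsilon>0$. Under our hypotheses, this implies the conclusion of Theorem 2 of [1].

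**Remark 5 (Sharpness).** Each of Examples 1-4 violates exactly one hypothesis of Theorem 1. In Example 3, Remark 3 allows every $q<4/3$, so Theorem 1 gives convergence for $3/4<\nu<1$. Convergence fails for $1/2<\nu\le3/4$. Thus Assumption 5(a) gives the exact threshold in that example.

## 6. Conclusion

The almost sure convergence of $\mathrm{GQ}(\sigma,\lambda)$ follows from one almost-supermartingale inequality. A linear recursion for the conditional mean of the trace removes the Markovian bias, and one squared norm controls both timescales. The argument relies on linear updates and a finite MDP, so it does not replace the nonlinear theory of [8].

## Appendix

### A. Proof of Theorem 1

Matrices and linear maps carry operator norms. The letter $C$ denotes a deterministic constant that does not depend on $t$ and may change from line to line.

**Lemma 1 (Robbins and Siegmund [9]).** *Let $V_t,f_t,g_t,h_t$ be nonnegative and adapted, with*
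$$\mathbb E_tV_{t+1}\le(1+h_t)V_t+f_t-g_t,\qquad \sum_t(h_t+f_t)<\infty\ \text{ a.s.}$$
*Then a.s. $V_t$ has a finite limit and $\sum g_t<\infty$.*

For a column vector $x$, let $\hat x=(x,1)$ be $x$ with the entry $1$ appended.

**Lemma 2.** *Let $x_{t+1}=x_t+D_tx_t+N_t\hat x_t$, where $x_0$ and $D_t$ are deterministic and $N_t$ is $\mathcal F_{t+1}$-measurable. Suppose there are adapted matrices $U_t$ and adapted scalars $\varepsilon_t\in L^\infty$ such that:*

*(a) $\langle x,D_tx\rangle\le-\tau_t\|x\|^2$ for all $x$ and all $t\ge t_0$, where the $\tau_t\ge0$ are deterministic and $\sum\tau_t=\infty$;*

*(b) $\mathbb E_t[N_t+U_{t+1}-U_t]=0$;*

*(c) $\|D_t\|$, $\|U_t\|$, $\|U_{t+1}\|$ and $(\mathbb E_t\|N_t\|^2)^{1/2}$ are at most $\varepsilon_t$, and $\sum\varepsilon_t^2<\infty$ a.s.*

*Then $x_t\to0$ a.s.*

*Proof.* By induction, each $x_t$ is square integrable. Put $y_t=x_t+U_t\hat x_t$. Substitution gives $y_{t+1}=(I+D_t)y_t+m_t+r_t$, where
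$$m_t=(N_t+U_{t+1}-U_t)\hat x_t,\qquad r_t=U_{t+1}(\hat x_{t+1}-\hat x_t)-D_tU_t\hat x_t .$$
By (b) and (c),
$$\mathbb E_tm_t=0,\qquad \mathbb E_t\|m_t\|^2\le9\varepsilon_t^2\|\hat x_t\|^2,\qquad \mathbb E_t\|r_t\|^2\le9\varepsilon_t^4\|\hat x_t\|^2 .$$
Call $t$ *good* if $t\ge t_0$ and $\varepsilon_t\le1/2$. This event lies in $\mathcal F_t$, and a.s. all but finitely many $t$ are good. At a good time $\|\hat x_t\|\le1+\|y_t\|+\frac12\|\hat x_t\|$, so $\|\hat x_t\|\le2(1+\|y_t\|)$. Together with (a), this gives
$$\begin{aligned}\mathbb E_t\|y_{t+1}\|^2&=\|(I+D_t)y_t\|^2+2\langle(I+D_t)y_t,\mathbb E_tr_t\rangle+\mathbb E_t\|m_t+r_t\|^2\\&\le(1+C\varepsilon_t^2)\|y_t\|^2+C\varepsilon_t^2-2\tau_t\|y_t\|^2 .\end{aligned}$$
At any other time, the inequality holds after adding $\mathbb E_t\|y_{t+1}\|^2+2\tau_t\|y_t\|^2$ to its right side. These added terms are adapted, and a.s. only finitely many occur.

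By Lemma 1, a.s. $\|y_t\|^2$ converges and $\sum\tau_t\|y_t\|^2<\infty$. Since $\sum\tau_t=\infty$, the limit is $0$. At good times $\|x_t\|\le\|y_t\|+2\varepsilon_t(1+\|y_t\|)$, so $x_t\to0$. □

The next lemma supplies $U_t$. Let $u_t$ be the indicator row vector of $(S_t,A_t)$, and put
$$Z_t=e_tu_t,\qquad v_t=(u_t-\xi,\;Z_t-\bar Z).$$
Then $v_t$ lies in the finite-dimensional space $\mathcal V$ of pairs $(u,Z)$ in which the entries of $u$ sum to zero. Fix any norm on $\mathcal V$.

**Lemma 3.** *For $\tau=\alpha$ and for $\tau=\beta$, there are deterministic linear maps $K_t^\tau$ on $\mathcal V$ such that $\sum_t\|K_t^\tau\|^q<\infty$ and*
$$\tau_tv_t+\mathbb E_t[K^\tau_{t+1}v_{t+1}]-K^\tau_tv_t=0. \tag{9}$$

*Proof.* By (1),
$$Z_{t+1}=\gamma\lambda\,e_tu_{t+1}\mathrm{diag}(c)+\Phi^\top\mathrm{diag}(u_{t+1}).$$
Since $\mathbb E_tu_{t+1}=u_tP^\mu$, we get $\mathbb E_t(u_{t+1},Z_{t+1})=L(u_t,Z_t)$ for the linear map
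$$L(u,Z)=\big(uP^\mu,\;ZW+\Phi^\top\mathrm{diag}(uP^\mu)\big).$$
This map fixes $(\xi,\bar Z)$ and preserves $\mathcal V$. Restricting it to $\mathcal V$, we have $\mathbb E_tv_{t+1}=Lv_t$. Define
$$K^\tau_t=\sum_{j\ge0}\tau_{t+j}L^j .$$
If the series converges, then $K^\tau_t=\tau_tI+K^\tau_{t+1}L$, which gives (9). It remains to prove convergence and the norm bound.

Suppose $P^\mu$ is aperiodic. The map $L$ is block triangular, with diagonal blocks $u\mapsto uP^\mu$ on zero-sum vectors and $Z\mapsto ZW$. Both have spectral radius less than $1$, the first by the Perron–Frobenius theorem. So $\sum_j\|L^j\|<\infty$, and Minkowski's inequality gives
$$\Big(\sum_t\|K_t^\tau\|^q\Big)^{1/q}\le\Big(\sum_j\|L^j\|\Big)\Big(\sum_t\tau_t^q\Big)^{1/q}<\infty .$$

Suppose $P^\mu$ is periodic. The powers of $L$ are still bounded, because $P^\mu$ is stochastic and $W^j$ decays geometrically. By irreducibility, $1$ is not an eigenvalue of $L$ on $\mathcal V$. Hence the sums $I+\dots+L^j=(I-L^{j+1})(I-L)^{-1}$ are bounded. Since $\tau_t$ decreases to $0$, summation by parts shows that the series converges and that $\|K^\tau_t\|\le C\tau_t$. □

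*Proof of Theorem 1.* We verify the hypotheses of Lemma 2.

**Step 1: The recursion.** The random coefficients in (3) are
$$Y_t=\big(e_td_t^\top,\;e_tR_{t+1},\;\psi_{t+1}e_t^\top,\;\phi_t\phi_t^\top\big).$$
We have $\mathbb E_tY_t=\ell(u_t,Z_t)$ for the linear map
$$\ell(u,Z)=\big(Z(\gamma P^\pi-I)\Phi,\;ZR,\;(Z\Psi)^\top,\;\Phi^\top\mathrm{diag}(u)\Phi\big).$$
With $\bar Y=\ell(\xi,\bar Z)=(A_\sigma,b_\sigma,B,M)$, this reads
$$\mathbb E_t[Y_t-\bar Y]=\ell(v_t). \tag{10}$$

Use the coordinates $x=(\tilde\theta,z)$, where $\tilde\theta=\theta-\theta_\star$ and $z=\omega-M^{-1}A_\sigma\tilde\theta$. The increments in (3) are linear in $Y_t$ and affine in $x_t$. So there are fixed matrix-valued linear maps $F_1,F_2$ with
$$x_{t+1}=x_t+\big(\alpha_tF_1(Y_t)+\beta_tF_2(Y_t)\big)\hat x_t .$$
When $Y_t$ is replaced by $\bar Y$, the increments of $\theta$ and $\omega$ become, respectively,
$$\alpha_t(A_\sigma\tilde\theta-B\omega)=\alpha_t(\Gamma\tilde\theta-Bz),\qquad \beta_t(A_\sigma\tilde\theta-M\omega)=-\beta_tMz. \tag{11}$$
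Therefore $x_{t+1}=x_t+D_tx_t+N_t\hat x_t$, where
$$D_t=\alpha_t\begin{pmatrix}\Gamma&-B\\-M^{-1}A_\sigma\Gamma&M^{-1}A_\sigma B\end{pmatrix}-\beta_t\begin{pmatrix}0&0\\0&M\end{pmatrix},$$
$$N_t=\alpha_tF_1(Y_t-\bar Y)+\beta_tF_2(Y_t-\bar Y).$$

**Step 2: The drift.** By (7) and Assumption 4, there is $\kappa>0$ with $\Gamma\preceq-2\kappa I$ and $M\succeq\kappa I$. Young's inequality gives
$$\begin{aligned}\langle x,D_tx\rangle&\le\alpha_t\big(-2\kappa\|\tilde\theta\|^2+C\|\tilde\theta\|\|z\|+C\|z\|^2\big)-\kappa\beta_t\|z\|^2\\&\le-\kappa\alpha_t\|x\|^2+(C\alpha_t-\kappa\beta_t)\|z\|^2 .\end{aligned}$$
Since $\alpha_t/\beta_t\to0$, the last term is nonpositive for large $t$. So (a) holds with $\tau_t=\kappa\alpha_t$.

**Step 3: The noise.** Put
$$U_t=F_1\big(\ell(K_t^\alpha v_t)\big)+F_2\big(\ell(K_t^\beta v_t)\big).$$
Then (b) follows from (9) and (10).

By (1), $\|e_{t+1}\|\le C(1+\|e_t\|)$. With Assumption 3, this shows that $\|v_t\|$, $\|v_{t+1}\|$ and $(\mathbb E_t\|Y_t-\bar Y\|^2)^{1/2}$ are all at most $C(1+\|e_t\|)$. The four bounds in (c) therefore hold with
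$$\varepsilon_t=C(1+\|e_t\|)\sum_{\tau\in\{\alpha,\beta\}}\big(\tau_t+\|K^\tau_t\|+\|K^\tau_{t+1}\|\big).$$
This variable is $\mathcal F_t$-measurable and takes finitely many values. By Assumption 5(a) and Lemma 3, $\mathbb E\sum_t\varepsilon_t^q<\infty$. Thus $\sum\varepsilon_t^q<\infty$ a.s., and since $q\le2$, also $\sum\varepsilon_t^2<\infty$ a.s.

Lemma 2 now gives $x_t\to0$, that is, $(\theta_t,\omega_t)\to(\theta_\star,0)$ a.s.

Finally, (8) is linear in $(\theta-\theta_\star,\omega)$. Its matrix is block triangular, with negative definite diagonal blocks $-A_\sigma^\top M^{-1}A_\sigma$ and $-M$. So $(\theta_\star,0)$ is its only equilibrium and is globally asymptotically stable. □

### B. Proof of Theorem 2

*Proof.* Steps 1 and 3 use neither (7) nor the order of the step-sizes, and Lemma 2 holds for any inner product. So only Step 2 needs checking. For a Hurwitz matrix $H$, the inner product
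$$\langle w,w'\rangle_H=\int_0^\infty(\exp(sH)w)^\top\exp(sH)w'\,\mathrm ds$$
satisfies $\langle w,Hw\rangle_H=-\frac12w^\top w\le-2\kappa\langle w,w\rangle_H$ for some $\kappa>0$.

(i) Use $\langle\cdot,\cdot\rangle_\Gamma$ for $\tilde\theta$ and the Euclidean inner product for $z$. Step 2 then applies unchanged.

(ii) In Step 1, use instead the coordinates $x=(\omega,z)$ with $z=\tilde\theta-A_\sigma^{-1}B\omega$. By the left sides of (11), the mean increments are
$$\Delta\omega=\beta_t\big((B-M)\omega+A_\sigma z\big),\qquad \Delta z=\alpha_tA_\sigma z-A_\sigma^{-1}B\,\Delta\omega .$$
Use $\langle\cdot,\cdot\rangle_{B-M}$ for $\omega$ and $\langle\cdot,\cdot\rangle_{A_\sigma}$ for $z$. The estimate of Step 2 then holds with $\alpha_t$ and $\beta_t$ exchanged, which gives (a) with $\tau_t=\kappa\beta_t$.

In both cases Lemma 2 completes the proof. □
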